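# The cost of eliminating random seed dependence in debiased machine learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging over random sample splits makes a debiased machine learning estimate nearly independent of the seed. We ask how many model fits it takes to make it exactly independent. For the average treatment effect with a black-box learner, we derive minimax rates for exactly reproducible estimators as a function of the number of fits $N$. With polynomially many fits the product rate is lost altogether: no such estimator converges faster than the better of outcome regression and inverse probability weighting. Suppose the nuisance errors have order $n^{-\alpha}$, with $1/4\le\alpha<1/2$. If they are bounded in mean square and bags are chosen in advance, root-$n$ consistency takes $\log N\asymp n^{1-2\alpha}\log n$. If they are bounded with overwhelming probability, it takes $\log N\asymp n^{1/2-\alpha}\log n$, however the bags are chosen. Cross-bagging over all bags of one size is optimal in the first case, and a min–max version of it in the second.

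## 1. Introduction

A cross-fitted estimate depends on how the sample was split, so two analysts with the same data and the same learner can report different results. Consider a trial sponsor whose regulator will not accept this. Anyone who reruns the analysis, with any seed and with the patients listed in any order, must obtain the same number. Leave-one-out (LOO) cross-fitting meets the demand, but Williams & Schuler (2026) point out that the usual theory does not cover it.

It can in fact fail, by a parity example of the kind familiar from cross-validation (Kearns & Ron, 1999). Let treatment $a$ and outcome $y$ be independent fair coins, and let the learner predict $1/2+r\prod_j(2a_j-1)$ in both arms, with the product taken over its training set. Its prediction error is $r$. The LOO augmented inverse probability weighted (AIPW) estimator then differs from its oracle version by exactly $\pm2r$, so debiasing has gained nothing. The sponsor might hope to combine the LOO predictions differently, to leave out two or three patients at a time, or to design better subsamples. We show that in the worst case none of this helps at polynomial cost.

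Earlier work on sample splitting aims at approximate reproducibility. Chernozhukov et al. (2018) recommend aggregating over splits, Ritzwoller & Romano (2023) give a stopping rule for the aggregation, and Fava (2025) measures the reproducibility of the resulting $p$-values. Williams & Schuler (2026) introduce cross-bagging, which reaches any tolerance $\epsilon>0$ with a number of bags proportional to $\epsilon^{-2}$. On the statistical side, Velez (2026) justifies $O(n^{1/2})$ folds under the usual rate condition, and LOO cross-fitting under an added stability condition; see also Chen et al. (2022). Nachum et al. (2025) construct learners for which many-fold cross-validation is no more accurate than a single fold. These results concern particular estimators. The lower bounds of Balakrishnan et al. (2023) and Jin & Syrgkanis (2024) cover all estimators, but involve neither reproducibility nor the number of fits.

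In this paper we treat exact reproducibility as a constraint in a minimax problem. Training sets may have any size, and predictions may be combined in any way. We make three contributions:

1. we find the minimax rate, for every budget of at least $n$ fits, when bags are chosen in advance and the learner is accurate in mean square;
2. we prove a lower bound for adaptively chosen bags, and match it for uniformly accurate learners with a min–max rule for pooling out-of-bag (OOB) predictions; and
3. we deduce the number of fits needed for root-$n$ consistency, and show that too few fits can erase the whole gain from covariate adjustment in a randomized trial.

## 2. Defining exact seed stability

Let $\mathcal D_n=\{z_i\}_{i=1}^n$ be independent draws from $P$, where $z_i=(x_i,a_i,y_i)$, $x_i\in\mathbb R^p$ and $a_i,y_i\in\{0,1\}$. Let $\eta=(\pi,\mu^1,\mu^0)$ collect the propensity score and the two outcome regressions. We assume that $\eta$ takes values in $\mathcal H=[1/4,3/4]\times[0,1]^2$. The target is $\psi=E\{\mu^1(X)-\mu^0(X)\}$, and the AIPW score is

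$$\phi(z,\eta)=\Big(\frac a\pi-\frac{1-a}{1-\pi}\Big)(y-\mu^a)+\mu^1-\mu^0 .$$

A learner $\mathfrak F$ maps an unordered training set to a function $\mathbb R^p\to\mathcal H$. It has no seed of its own, so resampling is the only source of seed dependence. All maps are measurable. We write $c$ and $C$ for positive absolute constants.

For a bag $B\subseteq[n]$, let $T_B=\{\mathfrak F(\mathcal D_n(B))(x_i)\}_{i\in[n]}$. The *table* $T$ consists of the pairs $(a_i,y_i)$ and the $2^n$ entries $T_B$. When the $x_i$ are distinct, every array of values in $\mathcal H$ is the table of some learner.

A *procedure with budget $N$* receives a seed and the pairs $(a_i,y_i)$, reads at most $N$ entries $T_B$, and returns a number $\hat\psi$. Each bag may depend on everything read so far. The procedure is *oblivious* if it draws up a list of at most $N$ bags before reading any prediction, and reads only bags on that list. Repeated cross-fitting, stratified cross-fitting and cross-bagging are oblivious, including versions that stop early according to the data. A *run* shuffles the rows uniformly at random, draws a seed, and applies the procedure.

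**Definition 1.** A procedure is *$(\epsilon,\delta)$-stable* if, for every dataset and every learner, two independent runs satisfy

$$\mathrm{pr}\big(|\hat\psi-\hat\psi'|>\epsilon\big)\le\delta .$$

It is *exactly stable* if it is $(0,1/4)$-stable.

This is the condition of Williams & Schuler (2026), required on all datasets and written with a strict inequality so that $\epsilon=0$ is meaningful. The shuffle does not affect procedures whose bags are already uniformly random. It excludes the evasion of fixing the seed, which only passes the seed's role to the row order. Exact stability is known in computer science as pseudodeterminism (Goldreich et al., 2013).

Let $F(T)$ be the smallest median of the output of a run on $T$. A group $\Gamma$ of row permutations acts on bags and on tables by relabelling rows. The orbit of $B$ is $\{\gamma B:\gamma\in\Gamma\}$.

**Lemma 1.** *Consider an $(\epsilon,\delta)$-stable procedure with budget $N$ and $\delta\le1/4$. On every table, $\mathrm{pr}\{|\hat\psi-F(T)|\le2\epsilon\}\ge1-\delta$.*

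*Let $T$ and $T^0$ have the same pairs $(a_i,y_i)$, and let $\Gamma$ preserve these pairs. Suppose the tables differ only at bags whose orbits have more than $16N^2$ elements. If the procedure is oblivious, or if $T^0$ is invariant under $\Gamma$, then*

$$|F(T)-F(T^0)|\le36\,nN\epsilon .$$

For example, an exactly stable oblivious procedure with a polynomial budget is free to fit the learner on random half-samples, but its reproducible answer cannot depend on those fits. The statistical problem is to determine what can be learned from the bags with small orbits.

## 3. Bagging and exact seed stability

Fix nuisance error levels $r_\pi,r_\mu\in[n^{-1/2},1]$, and let $r_-$ and $r_+$ be the smaller and the larger. For a budget $N\ge n$, define

$$d=d(N)=\max\Big\{j\le n/2:\binom nj\le N\Big\}.$$

The risk of a procedure over a class of pairs $(P,\mathfrak F)$ is the supremum of $E|\hat\psi-\psi|$. In Theorems 1 and 2, $n$ exceeds an absolute constant and $\asymp$ hides only absolute constants.

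### 3.1. Complete cross-bagging is optimal among oblivious procedures

Let $\hat\eta$ be the fit on $m$ independent observations, and let $X$ be a new covariate. The class $\mathcal M_2$ consists of the pairs $(P,\mathfrak F)$ such that, for $n/3\le m\le n$ and $a\in\{0,1\}$,

$$E\{\hat\pi(X)-\pi(X)\}^2\le r_\pi^2,\qquad E\{\hat\mu^a(X)-\mu^a(X)\}^2\le r_\mu^2 .$$

Without a stability requirement, two-fold cross-fitting has risk at most $C(n^{-1/2}+r_\pi r_\mu)$ over $\mathcal M_2$.

*Complete cross-bagging* fits the learner on all $\binom nd$ bags of size $n-d$. It lets $\tilde\eta_i$ be the average of the OOB predictions at $x_i$ and returns $n^{-1}\sum_i\phi(z_i,\tilde\eta_i)$. It is $(0,0)$-stable, and $d=1$ gives LOO cross-fitting.

**Theorem 1.** *Let $0\le\epsilon\le n^{-2}N^{-1}$ and $0\le\delta\le1/4$. Among oblivious $(\epsilon,\delta)$-stable procedures with budget $N$,*

$$\inf_{\hat\psi}\ \sup_{\mathcal M_2}E|\hat\psi-\psi|\ \asymp\ n^{-1/2}+r_\pi r_\mu+\min\Big(r_-,\frac{r_+}{\sqrt d}\Big).$$

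*The rate is attained by the best of LOO outcome regression, LOO inverse probability weighting and complete cross-bagging. The last of these satisfies, for any $r_\pi,r_\mu\ge0$,*

$$E\Big|\hat\psi-\frac1n\sum_{i=1}^n\phi\{z_i,\eta(x_i)\}\Big|\le C\Big(r_\pi r_\mu+\frac{r_+}{\sqrt d}\Big).\tag{1}$$

The third term of the rate is the price of stability. At $N=n$ it equals $r_-$. No function of the LOO predictions can do better, because averaging it over row orders makes it exactly stable without increasing its risk.

The parity learner of §1 does not suffice for the lower bound, since comparing its predictions across arms exposes it. Our learner instead perturbs the test covariate by a Gaussian polynomial of degree about $n/d$ in the training labels. The perturbations in different bags share a component of size $r_+/\sqrt d$, which moves each held-out observation in a direction set by its own label. In the table this looks the same as real confounding.

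### 3.2. Choosing bags adaptively

An adaptive procedure has a further resource. If the LOO predictions are all different, it can sort the rows by them and split the sorted list. The split then depends on neither seed nor row order. A lower bound therefore needs a learner that misleads the procedure while keeping large groups of rows interchangeable.

Such learners exist even under a much stronger accuracy condition. Let $\mathcal M_\infty$ consist of the pairs for which, for $n/3\le m\le n$,

$$\mathrm{pr}\Big\{|\hat\pi(X)-\pi(X)|>r_\pi\ \text{ or }\ \max_a|\hat\mu^a(X)-\mu^a(X)|>r_\mu\Big\}\le n^{-2r_+\sqrt n}.$$

The right-hand side permits a union bound over all the fits we shall use. It is at most $n^{-2}$, so these pairs satisfy the conditions of $\mathcal M_2$ with error levels $2r_\pi$ and $2r_\mu$.

Over $\mathcal M_\infty$ we use a different pooling rule. Fit all bags of size $m=n-d'$, where $d'=\min(d,\lfloor r_+\sqrt n\rfloor)$. For each nuisance function separately, set

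$$\tilde\eta_i=\frac1{d'}\sum_{j=0}^{d'-1}\ \min_{\substack{S\subseteq[n]\setminus\{i\}\\|S|=m+j}}\ \max_{\substack{B\subseteq S\\|B|=m}}\ \mathfrak F(\mathcal D_n(B))(x_i).\tag{2}$$

We call the resulting AIPW estimator *min–max cross-bagging*. It is $(0,0)$-stable. Rule (2) adapts devices from differential privacy: the shifted inverse mechanism of Fang et al. (2022), and the monotonization and averaging over levels of Linder et al. (2025).

**Theorem 2.** *Let $0\le\epsilon\le n^{-2}N^{-1}$ and $0\le\delta\le1/4$. Among all $(\epsilon,\delta)$-stable procedures with budget $N$,*

$$\inf_{\hat\psi}\ \sup_{\mathcal M_\infty}E|\hat\psi-\psi|\ \asymp\ n^{-1/2}+r_\pi r_\mu+\min\Big(r_-,\frac{r_+}{d}\Big).$$

*The rate is attained by the best of LOO outcome regression, LOO inverse probability weighting and min–max cross-bagging. The lower bound also holds over $\mathcal M_2$.*

For polynomial budgets $d$ is bounded. The minimax rate is then $r_-$ over both classes, with or without adaptivity. For adaptive procedures over $\mathcal M_2$ with $d\to\infty$, our lower and upper bounds involve $r_+/d$ and $r_+/\sqrt d$ respectively, and we have not closed this gap.

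## 4. Implications for debiased machine learning

The theorems determine the cost of root-$n$ consistency on the logarithmic scale, both at zero tolerance and at small positive tolerances.

**Corollary 1.** *Let $r_\pi=r_\mu=n^{-\alpha}$ with $1/4\le\alpha<1/2$, and let $0\le\epsilon_n\le n^{-3}$. Consider sequences of $(\epsilon_n,1/4)$-stable procedures with risk $O(n^{-1/2})$, and read $\log(1/0)$ as $\infty$.*

*(i) For oblivious procedures over $\mathcal M_2$, the smallest possible order of $\log N$ is*

$$\min\{\log(1/\epsilon_n),\ n^{1-2\alpha}\log n\}.$$

*(ii) For arbitrary procedures over $\mathcal M_\infty$, the smallest possible order of $\log N$ is*

$$\min\{\log(1/\epsilon_n),\ n^{1/2-\alpha}\log n\}.$$

*This order is also necessary for arbitrary procedures over $\mathcal M_2$.*

On this scale nothing improves on the cheaper of Monte Carlo averaging and complete enumeration. At the customary rate $n^{-1/4}$, exact stability raises the cost of an oblivious procedure from two fits to $\exp\{\Theta(n^{1/2}\log n)\}$.

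The expense comes from insisting on a single answer. With $n^2$ fits, a root-$n$ consistent procedure can return, on every dataset, one of two values with probability tending to one. This follows by rounding, as in Goldreich (2019).

We now return to the trial. There the difference in means is exactly stable and root-$n$ consistent, so the question is whether covariate adjustment can improve its variance. LOO adjustment has been proposed for this purpose (Wager et al., 2016; Wu & Gagnon-Bartsch, 2018). By (1) with $r_\pi=0$, complete cross-bagging is efficient for every learner with outcome error $r_n$ when $d/(nr_n^2)\to\infty$. Below this threshold the entire gain can be lost.

**Theorem 3.** *There is a smooth family $\{R_t\}$ of trials with $\pi=1/2$ such that, at $R_0$, the difference in means has asymptotic variance $1$ and the efficiency bound is less than $1$, and the following holds.*

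*Let $r_n\to0$, $N_n\ge n$ and $d(N_n)=o(nr_n^2)$. There are learners $\mathfrak F_n$ that, for each fixed $K$ and all large $n$, satisfy the conditions of $\mathcal M_2$ with $r_\pi=0$ and $r_\mu=r_n$ under every $R_t$ with $|t|\le Kn^{-1/2}$. With these learners, every sequence of oblivious $(0,\delta_n)$-stable procedures with budgets $N_n$ and $\delta_n\to0$ satisfies*

$$\lim_{K\to\infty}\ \liminf_{n\to\infty}\ \sup_{|t|\le Kn^{-1/2}}nE_{R_t}\{\hat\psi-\psi(R_t)\}^2\ge1 .$$

Our lower bounds use adversarial learners that depend on $n$. They show that prediction accuracy alone cannot justify an exactly reproducible analysis at feasible cost. They do not say that LOO cross-fitting fails for stable learners, for which Velez (2026) shows it is valid.

The bounds also concern procedures that train on subsets of the data and use covariates only through the learner. Sorting or hashing the raw covariates to form a split falls outside this class, although the coding of the covariates then acts as the seed. Finally, we require stability on every dataset. Requiring it only on most datasets is a weaker demand, to which our bounds do not apply.

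## References

Balakrishnan, S., Kennedy, E. H. & Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bayle, P., Bayle, A., Janson, L. & Mackey, L. (2020). Cross-validation confidence intervals for test error. *Adv. Neural Inf. Process. Syst.* 33.

Chen, Q., Syrgkanis, V. & Austern, M. (2022). Debiased machine learning without sample-splitting for stable estimators. *Adv. Neural Inf. Process. Syst.* 35.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Fang, J., Dong, W. & Yi, K. (2022). Shifted inverse: a general mechanism for monotonic functions under user differential privacy. *Proc. ACM CCS*.

Fava, B. (2025). Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957.

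Goldreich, O. (2019). Multi-pseudodeterministic algorithms. *Electron. Colloq. Comput. Complex.*

Goldreich, O., Goldwasser, S. & Ron, D. (2013). On the possibilities and limitations of pseudodeterministic algorithms. *Proc. ITCS*.

Holenstein, T. (2009). Parallel repetition: simplification and the no-signaling case. *Theory Comput.* 5, 141–172.

Jin, J. & Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kearns, M. & Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Comput.* 11, 1427–1453.

Kleinberg, J. & Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 616–639.

Linder, E., Raskhodnikova, S., Smith, A. & Steinke, T. (2025). Privately evaluating untrusted black-box functions. arXiv:2503.19268.

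Nachum, I., Urbanke, R. & Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Nisan, N. (1991). CREW PRAMs and decision trees. *SIAM J. Comput.* 20, 999–1007.

Ritzwoller, D. M. & Romano, J. P. (2023). Reproducible aggregation of sample-split statistics. arXiv:2311.14204.

Soloff, J. A., Barber, R. F. & Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Velez, A. (2026). Debiased machine learning with many cross-fitting folds. arXiv:2411.01864.

Wager, S., Du, W., Taylor, J. & Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. arXiv:1607.06801.

Williams, N. & Schuler, A. (2026). Improving reproducibility by controlling random seed stability in machine learning based estimation via bagging. arXiv:2604.17694.

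Wu, E. & Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Eval. Rev.* 42, 458–488.

## Appendix. Proofs

### Lemma 1

*Proof.* The argument is a sensitivity argument in the manner of Nisan (1991) and Goldreich et al. (2013).

By Fubini's theorem, some $v$ satisfies $\mathrm{pr}(|\hat\psi-v|\le\epsilon)\ge1-\delta\ge3/4$. Every median lies within $\epsilon$ of $v$, which gives the first claim.

Let $p_B(T)$ be the probability that a run on $T$ reads $B$, with bags named by the original row labels. For an oblivious procedure, use instead the probability that $B$ is listed. In both cases $\sum_Bp_B(T)\le N$.

Suppose $T$ and $T'$ differ only on a family of bags whose values $p_B(T)$ sum to less than $1/2$. Runs on the two tables with the same seed and shuffle then agree with probability greater than $1/2$. Each is within $2\epsilon$ of its own median with probability at least $3/4$. These three events intersect, so

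$$|F(T)-F(T')|\le4\epsilon.\tag{A1}$$

We now change $T$ into $T^0$ in rounds. Let $M$ be the number of bags at which the current table differs from $T^0$. If $M\ge8N$, take the $\lceil M/(8N)\rceil\le M/(4N)$ of these bags with the smallest current $p_B$, and overwrite their entries with those of $T^0$. Their probabilities sum to at most $1/4$, so (A1) applies. Each round multiplies $M$ by at most $1-1/(8N)$, and initially $M\le2^n$. Hence $M<8N$ after at most $8nN$ rounds.

Under either hypothesis, $p_B(T^0)$ is constant on orbits. Indeed, composing the shuffle with an element of $\Gamma$ leaves its law unchanged, and does not change the information from which the bags are chosen. Each remaining bag therefore has $p_B(T^0)<N/(16N^2)$, and these probabilities sum to less than $1/2$. One more use of (A1), starting from $T^0$, bounds the total change by $4\epsilon(8nN+1)\le36nN\epsilon$. ∎

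### Auxiliary results

The first lemma is the double-centring argument of Bayle et al. (2020) and Chen et al. (2022).

**Lemma A1.** *Let $\tilde\eta_i\in\mathcal H$ be a fixed function of $x_i$ and of the unordered sample without row $i$. Let $u_\pi$ and $u_\mu$ bound its root mean square errors. Let $\tilde\eta_1'$ be the value of $\tilde\eta_1$ after $z_2$ is replaced by an independent copy, and put $\beta^2=E\|\tilde\eta_1-\tilde\eta_1'\|^2$. Then*

$$E\Big|\frac1n\sum_i\big[\phi(z_i,\tilde\eta_i)-\phi\{z_i,\eta(x_i)\}\big]\Big|\le C\big\{u_\pi u_\mu+(u_\pi+u_\mu)n^{-1/2}+\beta\big\}.$$

*Proof.* Given $x_i$ and the other rows, the $i$th summand has mean

$$b_i=\{\tilde\pi_i-\pi(x_i)\}\Big\{\frac{\tilde\mu_i^1-\mu^1(x_i)}{\tilde\pi_i}+\frac{\tilde\mu_i^0-\mu^0(x_i)}{1-\tilde\pi_i}\Big\},$$

so $E|b_i|\le Cu_\pi u_\mu$. Let $K_i$ be the summand minus $b_i$. It is Lipschitz in $\tilde\eta_i$ and vanishes at $\tilde\eta_i=\eta(x_i)$, so $EK_i^2\le C(u_\pi+u_\mu)^2$.

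For $j\ne i$, let $K_i^{(j)}$ be $K_i$ with $z_j$ replaced by an independent copy. It does not involve $z_j$, while $K_j$ and $K_j^{(i)}$ integrate to zero over $z_j$. The same holds with $i$ and $j$ exchanged. Hence

$$E(K_iK_j)=E\big\{(K_i-K_i^{(j)})(K_j-K_j^{(i)})\big\}\le C\beta^2 .$$

Expanding $E(n^{-1}\sum_iK_i)^2$ finishes the proof. ∎

In the lower bounds, the *default* prediction is $(1/2,1/2,1/2)$, and a *stratum* is the set of rows with a given value of $(a,y)$. Our covariates take values in standard Borel spaces, which can be embedded measurably in $\mathbb R^p$.

**Lemma A2.** *Consider a procedure as in Theorem 1 or 2. Suppose two pairs $(P,\mathfrak F)$ in a class have treatment effects $\Delta$ apart, and their tables can be coupled so that $|F(T)-F(T')|\le72/n$ with probability at least $1/2$. Then the risk over the class is at least $3\Delta/16-15/n$. This remains true if one learner is drawn at random, independently of its data, from learners that keep the pair in the class.*

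*Moreover, the risk over $\mathcal M_2\cap\mathcal M_\infty$ is at least $c(n^{-1/2}+r_\pi r_\mu)$.*

*Proof.* The two values of $E|F-\psi|$ sum to at least $(\Delta-72/n)/2$. By Lemma 1, $E|\hat\psi-\psi|\ge\tfrac34(E|F-\psi|-2\epsilon)$. This proves the first claim. An average over learners is at most the supremum, which proves the second.

For the last claim, use the learner that always returns the default. First take $\pi=\mu^0=1/2$, and compare $\mu^1=1/2$ with $\mu^1=1/2+n^{-1/2}/4$. The Kullback–Leibler divergence between the two samples is at most $1/8$. By Pinsker's inequality, the tables can be made equal with probability at least $3/4$. This gives the term $n^{-1/2}$.

Next let $X$ be a fair sign, with $\pi=1/2+r_\pi X/4$ and $\mu^a=1/2+r_\mu X/4$, so that $\psi=0$. The pair $(A,Y)$ has the same law as in the model with $\pi=1/2$ and $\mu^a=1/2+(2a-1)r_\pi r_\mu/8$, where $\psi=r_\pi r_\mu/4$. The two tables have the same law, which gives the product term. ∎

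Since the risk is at least $cn^{-1/2}$, the term $15/n$ can always be absorbed into the constants.

We shall also need a bound on orbits. Let $\Gamma$ consist of all permutations that preserve each class of some partition of the rows. Suppose $B$ contains at least $b$ rows of every class and omits $j>D$ rows in all, with $j_l$ omitted from class $l$. Using $\binom uv\ge(u/v)^v$ and the fact that $(1+b/j)^j$ increases in $j$,

$$|\text{orbit of }B|\ \ge\prod_{l:\,j_l>0}(1+b/j_l)^{j_l}\ \ge\ (1+b/j)^j\ \ge\ (b/D)^D.\tag{A2}$$

Finally, we define the distributions used below. Let $W$ be an angle with density $q(w)\propto\exp(\cos w)$. Define a law $P_0$ of $(W,A,Y)$, with nuisance vector $\eta_0$, and a sign $\sigma$ as follows.

* Case I, $r_\mu\ge r_\pi$: take $\pi_0=1/2$, $\mu_0^a(w)=1/2+(\sin w)/4$ and $\sigma=2A-1$.
* Case II, $r_\pi>r_\mu$: take $\pi_0(w)=\mathrm{expit}(\sin w)$, $\mu_0^a=1/2$ and $\sigma=2Y-1$.

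In both cases $\psi(P_0)=0$ and each stratum has probability $1/4$. Call the components of $\eta_0$ that equal $1/2$ *flat*. They are the ones with error level $r_-$.

For $\tau\in[0,1]$, let $P_{h,\tau}$ be the law of $(W+hg,A,Y)$, where $g=\pm1$ with conditional probabilities $(1\pm\tau\sigma)/2$ given $(W,A,Y)$. In particular, $P_{h,1}$ is the law of $(W+h\sigma,A,Y)$.

**Lemma A3.** *For $0\le h\le c$, the nuisance vector of $P_{h,\tau}$ takes values in $\mathcal H$ and is uniformly within $Ch$ of $\eta_0$. Its flat components are within $Ch\tau$ of $1/2$, and $|\psi(P_{h,\tau})|\ge ch\tau$.*

*Proof.* The density of $P_{h,\tau}$ is

$$\tfrac12(1+\tau\sigma)\,p_0(w-h,a,y)+\tfrac12(1-\tau\sigma)\,p_0(w+h,a,y).$$

It is smooth in $(w,h,\tau)$ and bounded below, so the nuisance functions and $\psi$ are smooth. This gives the first claim, because $\pi_0$ takes values in $[0.26,0.74]$.

If $h\tau=0$, then $\sigma$ is a fair sign independent of the other two variables. The flat components then equal $1/2$, and $\psi=0$. A smooth function of $(h,\tau)$ that vanishes on both axes is the integral of its mixed derivative over $[0,h]\times[0,\tau]$. This gives the bound $Ch\tau$.

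The density equals $p_0-h\tau\sigma\,\partial_wp_0+O(h^2)$. Up to $O(h^2)$, the difference $\mu^1-\mu^0$ is therefore $-2h\tau\,\partial_w\mu_0^1$ in Case I and $-\tfrac12h\tau\,\partial_w\mathrm{logit}\,\pi_0$ in Case II. Both equal $-\tfrac12h\tau\cos w$. With $\kappa=E\cos W>0$, it follows that $\partial_h\psi=-\kappa\tau/2$ at $h=0$. The mixed derivative of $\psi$ is thus $-\kappa/2+O(h)$, uniformly in $\tau$. Integrating it gives the last claim. ∎

### Theorem 1

*Proof of the upper bound.* By the triangle inequality, LOO outcome regression has risk at most $C(n^{-1/2}+r_\mu)$, and LOO inverse probability weighting has risk at most $C(n^{-1/2}+r_\pi)$.

For complete cross-bagging we apply Lemma A1. Jensen's inequality allows $u_\pi=r_\pi$ and $u_\mu=r_\mu$. The bound on $\beta$ is a form of the stability of bagging (Soloff et al., 2024), which we verify directly.

Given $x_1$, each component $U$ of $\tilde\eta_1$ is a $U$-statistic of order $m=n-d$ in $n-1$ observations. Let $v_k$ be the part of its kernel's variance that has order $k$ in the Hoeffding decomposition, and put $\rho=m/(n-1)$. Orthogonality gives

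$$E\{(U-U')^2\mid x_1\}=2\sum_{k=1}^m\frac k{n-1}\frac{\binom mk}{\binom{n-1}k}v_k\le2\sum_{k=1}^m\frac{k\rho^k}{n-1}v_k\le\frac4d\sum_{k=1}^mv_k .$$

The last step uses $k\le n-1$ if $d=1$, and $k\rho^k\le(1-\rho)^{-1}=(n-1)/(d-1)$ otherwise. Since $E\sum_kv_k\le r_+^2$, we have $\beta\le Cr_+/\sqrt d$. This proves (1), and the upper bound follows. ∎

*Proof of the lower bound.* By Lemma A2, only the third term remains, and we may assume $d\le c_0n$ for a small constant $c_0$. Let $c_1$ be another small constant, and set

$$D=5d\le n/4,\qquad h=c_1r_+,\qquad k=\Big\lceil\frac n{4D}\Big\rceil,\qquad\lambda^2=h^2\binom{n-D}{k-1}.$$

Call a training set *large* if it has at least $n-D$ rows, and *small* otherwise.

*Step 1: the learner.* Append two auxiliary variables to the covariate $W$, independent of each other and of everything else. The first is a tag, uniform on $[n^4]$. The second is an array of independent standard normal variables indexed by the $k$-subsets of $[n^4]$.

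For a set $I$ of $k$ points with distinct tags, take the array of the point with the smallest tag, and let $g_I$ be its entry indexed by the tags of $I$. Given distinct tags, the $g_I$ are independent standard normal variables.

Trained on a set $B$ and evaluated at a point $x$ with angle $w$, the learner acts as follows.

* If $B$ is small, it predicts $\eta_0(w)$ when $B$ has at least $n/30$ rows in every stratum, and the default otherwise.
* If $B$ is large and the tags of $B$ and $x$ are not all distinct, it predicts the default. This covers all in-bag predictions from large bags.
* Otherwise it predicts $\eta_0(w+\xi_{B,x})$, where

$$\xi_{B,x}=\lambda\binom{|B|}{k-1}^{-1}\sum_{J\subseteq B,\ |J|=k-1}g_{J\cup\{x\}}\prod_{j\in J}\sigma_j .$$

*Step 2: accuracy.* Consider any law of $(W,A,Y)$ that gives each stratum probability at least $1/5$, and a training set of size $m\in[n/3,n]$. The stratum check fails with probability at most $4\exp(-n/120)$, by the Chernoff bound. Tags collide with probability at most $2n^{-2}$. For a large set with distinct tags, $\xi_{B,x}$ is centred normal with variance $\lambda^2/\binom m{k-1}\le h^2$. The flat components are always predicted to be $1/2$, and

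$$E\|\hat\eta(X)-\eta_0(W)\|^2\le C(h^2+n^{-2}).\tag{A3}$$

*Step 3: removing the small bags.* Let $T^0$ be $T$ with every prediction from a small bag replaced by the default. Let $\Gamma$ preserve the strata. By (A2), every bag at which $T$ and $T^0$ differ has an orbit of size at least $\{n/(150d)\}^{5d}$. Also $N<\binom n{d+1}\le(3n/d)^{2d}$. For small $c_0$ the orbit size therefore exceeds $16N^2$, and Lemma 1 gives

$$|F(T)-F(T^0)|\le36/n.\tag{A4}$$

*Step 4: the large bags conceal a shift.* Take any law of $(W,A,Y)$, and replace each $W_i$ by $W_i+\theta\sigma_i$. Condition on the unshifted triples and on distinct tags. The variables $\tilde g_I=g_I\prod_{j\in I}\sigma_j$, indexed by the $k$-subsets of $[n]$, are then independent standard normal.

For a large bag $B$ and $i\notin B$, use $\sigma_i^2=1$ to write the argument of $\eta_0$ as

$$W_i+\theta\sigma_i+\xi_{B,x_i}=W_i+\lambda\sigma_i\binom{|B|}{k-1}^{-1}\sum_{J\subseteq B,\ |J|=k-1}\big(\tilde g_{J\cup\{i\}}+\theta/\lambda\big).$$

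Thus, in all entries of $T^0$ at once, the shift acts as a change of $\theta/\lambda$ in the means of the $\tilde g_I$. The Kullback–Leibler divergence of this change is

$$\binom nk\frac{\theta^2}{2\lambda^2}=\frac{\theta^2}{2h^2}\,\frac nk\prod_{j=0}^{k-2}\frac{n-1-j}{n-D-j}\le\frac{4D\theta^2}{h^2}.$$

For the inequality, note that $n/k\le4D$ and that each denominator in the product is at least $n/2$. The product is therefore at most $\exp\{2D(k-1)/n\}\le\exp(1/2)<2$. Pinsker's inequality, with an allowance for tag collisions, gives

$$d_{\rm TV}\big(\text{law of }T^0\text{ with the shift},\ \text{law of }T^0\text{ without it}\big)\le|\theta|\sqrt{2D}/h+n^{-2}.\tag{A5}$$

*Step 5: conclusion.* Take $\theta=\min\{c_1r_-,\,h/(4\sqrt D)\}$, and compare $P_0$ with $P_{\theta,1}$. For small $c_1$, Lemma A3 and (A3) place both pairs in $\mathcal M_2$. Their treatment effects differ by at least $c\theta$. The bound in (A5) is below $1/2$, so the two versions of $T^0$ can be coupled to agree with probability at least $1/2$. By (A4) and Lemma A2, the risk is at least $c\theta$, which has the order of $\min(r_-,r_+/\sqrt d)$. ∎

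### Theorem 2

*Proof of the upper bound.* The two LOO estimators are treated as before. For min–max cross-bagging, fix one component at $i=1$. Write $\Phi_j$ for the $j$th term of the sum in (2), and $\Phi_j'$ for its value after $z_2$ is replaced.

For $j\le d'-2$, take a set $S$ attaining $\Phi_{j+1}$. Remove row $2$ if it belongs to $S$, and any row otherwise. The remaining set has size $m+j$ and holds the same observations in both datasets. Its maximum is no larger than that of $S$. Hence $\Phi_j'\le\Phi_{j+1}$, and the sum telescopes:

$$\frac1{d'}\sum_j\Phi_j'-\frac1{d'}\sum_j\Phi_j\le\frac{\Phi'_{d'-1}-\Phi_0}{d'} .$$

The same bound holds with the datasets exchanged.

At most $2n^{d'}$ OOB predictions at $x_1$ are involved. By a union bound, all are within their error levels except with probability $2/n$. On that event $\tilde\eta_1$ is also within these levels, and each of its components changes by at most $2r_+/d'$. Lemma A1 therefore applies with $u_\pi\le Cr_\pi$, $u_\mu\le Cr_\mu$ and $\beta\le C(r_+/d'+n^{-1/2})$. Finally, $r_+/d'\le r_+/d+2n^{-1/2}$. ∎

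*Proof of the lower bound.* By Lemma A2, we may assume $d\le r_+\sqrt n$. Set

$$D=9d,\qquad h=c_1r_+,\qquad\tau=\min\{r_-/r_+,\ 1/(4D)\},$$

and define large and small training sets as before.

Cut the circle into equal arcs of length between $4h$ and $8h$. Let $[w]$ be the midpoint of the arc containing $w$, and call the open middle half of an arc its *core*. A training set is *spread* if, for every core and every stratum, it has at least $b=c_2nh$ rows of that stratum with angle in that core.

The densities of $P_0$ and $P_{h,\tau}$ are bounded below. For small $c_2$ and large $n$, the Chernoff bound shows that a sample of size at least $n/3$ from either law fails to be spread with probability at most

$$Ch^{-1}\exp(-cnh)\le n^{-2r_+\sqrt n}.$$

*Step 1: two scenarios.* The learners in both scenarios share two rules. On a small training set they predict $\eta_0([w])$ if the set is spread, and the default otherwise. On a large training set they predict the default at any angle that occurs in the set. It remains to specify their other predictions from large sets.

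In the first scenario, the data follow $P_{h,\tau}$ and the learner predicts $\eta_0([w])$.

In the second, the data follow $P_0$, and each covariate also carries independent fair signs $g(1),g(2),\dots$. The learner is indexed by a sequence $\omega_1,\omega_2,\dots$ in $[0,1]$. It computes

$$\Lambda_B(\ell)=\prod_{j\in B}\{1+\tau\sigma_jg_j(\ell)\},\qquad\ell_B=\min\{\ell:\omega_\ell\le4^{-n}\Lambda_B(\ell)\},$$

with $\ell_B=1$ if no index qualifies. It then predicts $\eta_0([w+hg(\ell_B)])$, using the signs of the test point. We draw the $\omega_\ell$ independently and uniformly, so that the selection is correlated sampling (Kleinberg & Tardos, 2002; Holenstein, 2009).

By Lemma A3, the flat components have error at most $Ch\tau$ in both scenarios. The other components have error at most $Ch$ almost surely, unless the training set is small and not spread. For small $c_1$, both pairs therefore lie in $\mathcal M_2\cap\mathcal M_\infty$, for every sequence $\omega$. Their treatment effects differ by at least $ch\tau$.

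*Step 2: coupling the scenarios.* Work in the second scenario, conditionally on the triples $(W_i,A_i,Y_i)$. Write $\Lambda=\Lambda_{[n]}$. Every large bag satisfies

$$(1+\tau)^{-D}\Lambda(\ell)\le\Lambda_B(\ell)\le(1-\tau)^{-D}\Lambda(\ell).\tag{A6}$$

Let $\ell^*$ be the first index with $\omega_\ell\le4^{-n}(1-\tau)^{-D}\Lambda(\ell)$. This threshold lies in $(0,1]$, so the rule is rejection sampling. The signs $g_i(\ell^*)$ are therefore independent, and equal $\pm1$ with probabilities $(1\pm\tau\sigma_i)/2$.

Put $V_i=W_i+hg_i(\ell^*)$. Unconditionally, the triples $(V_i,A_i,Y_i)$ are independent draws from $P_{h,\tau}$. We use them as the data of the first scenario.

Given the accepted signs, $\omega_{\ell^*}$ is uniform below its threshold. The event $\mathcal E=\{\omega_{\ell^*}\le4^{-n}(1+\tau)^{-D}\Lambda(\ell^*)\}$ thus has probability

$$\Big(\frac{1-\tau}{1+\tau}\Big)^D\ge1-2\tau D\ge\frac12 .$$

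By (A6), no large bag accepts an index before $\ell^*$, and on $\mathcal E$ every large bag accepts $\ell^*$.

*Step 3: a common symmetric table.* Define $T^0$ to predict $\eta_0([V_i])$ when $B$ is large and $i\notin B$, and the default in every other position. Let $\Gamma$ preserve the classes of rows with a common value of $([V_i],A_i,Y_i)$. Then $T^0$ is invariant under $\Gamma$. Almost surely on $\mathcal E$, the table of either scenario differs from $T^0$ only at small bags that are spread in that scenario.

If $W_i$ lies in a core, then $[V_i]=[W_i]$. In either scenario, a spread bag therefore contains at least $b$ rows of every class. Since $d\le r_+\sqrt n$ and $N<\binom n{d+1}\le n^{2d}$, (A2) bounds its orbit size from below by

$$(b/D)^D\ge(c\sqrt n)^{9d}>16n^{4d}\ge16N^2$$

for large $n$.

Lemma 1 now applies to both tables, whether or not the procedure is oblivious. On $\mathcal E$, their values of $F$ differ by at most $72/n$. By Lemma A2 the risk is at least $ch\tau$, which has the order of $\min(r_-,r_+/d)$. ∎

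### Corollary 1

*Proof.* Put $\nu=1-2\alpha$ in (i) and $\nu=1/2-\alpha$ in (ii), so that $0<\nu\le1/2$.

For necessity, suppose first that $\epsilon_nN>n^{-2}$. Since $\epsilon_n\le n^{-3}$, we have $N>\epsilon_n^{-1/3}$. Otherwise Theorem 1 or 2 applies with budget $\max(N,n)$, and risk $O(n^{-1/2})$ forces $d\gtrsim n^\nu$. Hence $\log N\ge\log\binom nd\gtrsim n^\nu\log n$ for large $n$.

For sufficiency, complete or min–max cross-bagging with $d=\lceil n^\nu\rceil$ is $(0,0)$-stable, has risk $O(n^{-1/2})$, and uses at most $n^d$ fits.

If $\epsilon_n>0$, there is a second option. Train on a random set of $\lceil n/2\rceil$ rows, average the AIPW score over the other rows, and then average over $N$ independent repetitions. Given its training set, one repetition has variance $O(1/n)$ and the product bias of Lemma A1. By convexity the risk of the average is $O(n^{-1/2})$. Since $|\phi|\le5$, the difference between two runs on a fixed dataset has variance at most $50/N$. Chebyshev's inequality gives $(\epsilon_n,1/4)$-stability with $N=\lceil200\epsilon_n^{-2}\rceil$. ∎

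### Theorem 3

*Proof.* Use Case I, and for small $|t|$ let $Q_t$ have density

$$p_0(w,a,y)\{1+t\sigma(2y-1)\}.$$

This family is differentiable in quadratic mean, with Fisher information $1$ at $t=0$. Under $Q_t$ we have $E(Y\mid A=1)-E(Y\mid A=0)=t$, and the density of $W$ given $A$ is

$$q(w)\{1+\tfrac12t\sigma\sin w\}=q(w-t\sigma/2)\{1+O(t^2)\}.$$

Define $R_t$ by letting $W$ have density $q$, letting $A$ be an independent fair coin, and setting

$$\mu^a(w)=Q_t\{Y=1\mid A=a,\ W=w+t(2a-1)/2\}.$$

Then $R_0=P_0$. At this law the difference in means has asymptotic variance $1$, and the efficiency bound is $1-E(\sin^2W)/4<1$.

Under $R_t$, the density of $(W+t\sigma/2,A,Y)$ is within a factor $1+O(t^2)$ of that of $Q_t$. This has two consequences. First, $\psi(R_t)=t+O(t^2)$. Second, samples of size $n$ from these two laws are at squared Hellinger distance $O(nt^4)$.

Let $\mathfrak F_n$ be the learner from the proof of Theorem 1, with $h=c_1r_n$ and $D=5d(N_n)$, and append its auxiliary variables to the covariate. These can be generated from one uniform variable for all $n$. The hypotheses imply $d=o(n)$ and $nr_n^2\to\infty$.

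For $|t|\le Kn^{-1/2}$, the nuisance vector of $R_t$ is within $O(n^{-1/2})=o(r_n)$ of $\eta_0$. Hence (A3) gives the stated accuracy. Moreover $|t|\sqrt D/h\to0$. By (A5) and the Hellinger bound, the laws of $T^0$ under $R_t$ and $Q_t$ are at total variation distance $o(1)$, uniformly over this range. By Lemma 1 with $\epsilon=0$, we have $\hat\psi=F(T^0)$ with probability at least $1-\delta_n$.

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For a family that is differentiable in quadratic mean with information $1$, any estimators $\hat t_n$ and any bowl-shaped loss $L$, it gives

$$\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|t|\le Kn^{-1/2}}E_{Q_t}L\{\sqrt n(\hat t_n-t)\}\ge EL(Z),\qquad Z\sim\mathcal N(0,1).$$

Apply this with $\hat t_n=F(T^0)$ and $L(u)=\min(u^2,M)$. This loss is bounded and Lipschitz. We may therefore replace $Q_t$ by $R_t$, then $\hat t_n$ by $\hat\psi$, and the centring $t$ by $\psi(R_t)$, at a cost of $o(1)$. Letting $M\to\infty$ completes the proof. ∎

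### Miscellanea results

We verify the claim in §4 that two possible answers can be had with $n^2$ fits.

*Proof.* Take the average over $N=n^2$ random splits from the proof of Corollary 1, and round it to the nearest multiple of $n^{-3/4}$. Rounding preserves root-$n$ consistency. On any fixed dataset, Chebyshev's inequality places the average in a fixed open interval of length $n^{-3/4}$ with probability at least $1-100n^{-1/2}$. The points of such an interval round to at most two values. ∎
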